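# A SHORT PROOF OF KIEFFER'S THEOREM ON ESTIMATING A CONVEX PARAMETER OF A SOURCE, WITH ALMOST SURE CONVERGENCE

Claude

*Autonomous unpublished manuscript*

Let $F$ be a real-valued, convex, weakly upper semicontinuous function on the stationary sources with a given finite alphabet. Kieffer (1979) proved that $F(\mu)$ can be estimated in $L^1$ mean from the output of an unknown ergodic source $\mu$, and asked whether it can be estimated almost surely. We give a short proof of his theorem, including its assertions about the expectations of the estimators. The estimators obtained also converge almost surely, which answers his question.

*Key words and phrases.* Stationary source, ergodic theorem, convex upper semicontinuous function, strongly consistent estimator.

---

Fix a finite alphabet $A$. On the sequence space $A^\infty$, with its product topology and Borel $\sigma$-field, denote the shift by $T$ and the coordinates by $X_1,X_2,\dots$, and put $X^n=(X_1,\dots,X_n)$. Write $\mathcal P$ for the $T$-invariant probability measures and $\mathcal P_e$ for the ergodic ones. For $\mu\in\mathcal P$, let $\mu_n$ be the law of $X^n$, and abbreviate $\int f\,d\mu$ to $\mu(f)$. In the weak topology $\mathcal P$ is compact and metrizable. The sets $\{\nu:|\nu_m-\mu_m|<\delta\}$, where $|\cdot|$ is the $\ell^1$ norm, form a base of neighborhoods of $\mu$.

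A *sequence of estimators* is a sequence of maps $Y_n:A^n\to\mathbb R$. Following Kieffer (1979), a function $F:\mathcal P\to\mathbb R$ is *estimable almost surely* if one such sequence satisfies $Y_n(X^n)\to F(\mu)$ a.s. $[\mu]$ for all $\mu\in\mathcal P_e$. It is *estimable in the mean* if the same holds with convergence in $L^1(\mu)$.

We prove the following two theorems. The first is Kieffer's Theorem 1, and the second contains his main result, Theorem 2.

**THEOREM 1.** *Every continuous $F:\mathcal P\to\mathbb R$ is estimable almost surely.*

**THEOREM 2.** *For every convex, upper semicontinuous $F:\mathcal P\to\mathbb R$ there is a sequence of estimators $\{Y_n\}$ with these properties.*

(a) *If $\mu\in\mathcal P_e$, then $Y_n(X^n)\to F(\mu)$ both a.s. $[\mu]$ and in $L^1(\mu)$.*

(b) *If $\mu\in\mathcal P$, then $\int Y_n(X^n)\,d\mu$ is nonincreasing in $n$ and is at least $F(\mu)$ for every $n$.*

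(c) *If $F$ is affine, then $\int Y_n(X^n)\,d\mu\downarrow F(\mu)$ for every $\mu\in\mathcal P$.*

In place of the almost sure limit in (a), Kieffer obtained $\limsup_n Y_n(X^n)=F(\mu)$ a.s., and he asked whether a limit could be had. Bailey (1976) had shown that it can when $F$ is the entropy. We know of no earlier answer for general $F$, and of no other proof of Kieffer's theorem.

Kieffer approximates $F$ from above by nearly convex functions of finite-dimensional marginals, and evaluates these at modified empirical distributions. This requires an approximation theorem from Meyer (1966), the Stone–Weierstrass theorem, an approximate Jensen inequality, and comparisons between empirical distributions of different orders. We keep his plan of approximating from above, but carry it out on $A^\infty$ instead of $\mathcal P$. Two short lemmas give a pointwise decreasing sequence of functions $f_k:A^k\to\mathbb R$, and the estimator is

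$$
Y_n(x_1,\dots,x_n)=\frac1n\sum_{k=1}^n f_k(x_{n-k+1},\dots,x_n). \tag{1}
$$

The only tools are the ergodic theorem, compactness and, for (c), separation of a point from a closed convex set in Euclidean space.

Several ideas below are borrowed. Lemma 1 is a concrete case of the classical fact that an upper semicontinuous function equals its concave envelope at extreme points, and everywhere if it is concave; see Alfsen (1971). Lemma 2 is akin to the interpolation theorem of Edwards (1967) for Choquet simplices. Modifying a function without changing its invariant integrals is a standard device in ergodic optimization. Hedges (2026, Theorem 3.1) combines it with Edwards' theorem to find functions whose integrals dominate a convex upper semicontinuous function of the measure. The convergence of (1) is the monotone case of the ergodic theorem of Maker (1940) and Breiman (1957). None of these results is assumed here.

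We record two consequences before turning to the proofs.

**COROLLARY 1.** *Suppose that $\mathcal K\subset\mathcal P$ is closed, and that $\mathcal K$ contains $\mu,\nu\in\mathcal P$ whenever it contains $\alpha\mu+(1-\alpha)\nu$ for some $0<\alpha<1$. Then the indicator function of $\mathcal K$ is estimable almost surely.*

**PROOF.** The two hypotheses make the indicator upper semicontinuous and convex. ∎

Comparing $Y_n$ with $1/2$ thus gives a test for membership in $\mathcal K$ which, for each ergodic source, almost surely errs only finitely often. For example, $\mathcal K$ may be any closed subset of $\mathcal P$ consisting of ergodic sources. Kieffer proved this corollary with estimation in the mean. Ryabko (2009) gives a related criterion for tests with a prescribed probability of error of the first kind.

**COROLLARY 2.** *If $F:\mathcal P\to\mathbb R$ is affine and upper semicontinuous, there is an upper semicontinuous $f:A^\infty\to[-\infty,\infty)$ such that $F(\mu)=\mu(f)$ for all $\mu\in\mathcal P$.*

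The function $f$ is constructed in the proof of Theorem 2. Since it is Borel and bounded above, integrating it gives $F(\mu)=\int F(\mu_\theta)\,d\lambda(\theta)$ for any measurable mixture $\mu=\int\mu_\theta\,d\lambda(\theta)$ of stationary sources. This recovers the formula of Jacobs (1962), which is Kieffer's Corollary 2.

We now prove the theorems.

**DEFINITIONS.** A real function on $A^\infty$ is *local* if it depends only on $X^m$ for some $m$. We identify it with the corresponding function on $A^m$. If $g$ is local, then $\mu\mapsto\mu(g)$ is continuous. For $b\in A^m$, let $I_b$ be the indicator of $\{X^m=b\}$. Put

$$
M_nu=\frac1n\sum_{j=0}^{n-1}u\circ T^j .
$$

We use the ergodic theorem in the following form (Walters (1982), Chapter 1). If $\mu\in\mathcal P$ and $u\in L^1(\mu)$, then $M_nu$ converges a.s. and in $L^1(\mu)$ to a function $\bar u$, and $\int_E\bar u\,d\mu=\int_Eu\,d\mu$ whenever $T^{-1}E=E$. If $\mu\in\mathcal P_e$, then $\bar u=\mu(u)$ a.s.

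**PROOF OF THEOREM 1.** For $w\in A^n$, let $\pi_w\in\mathcal P$ be the average of the point masses at $T^j(www\cdots)$, $0\le j<n$. For $b\in A^m$ we have $|\pi_{X^n}(I_b)-M_nI_b|\le m/n$, since the two averages differ in fewer than $m$ terms. There are countably many blocks $b$, so the ergodic theorem gives $\pi_{X^n}\to\mu$ a.s. $[\mu]$ for $\mu\in\mathcal P_e$. Take $Y_n(w)=F(\pi_w)$. ∎

**DEFINITION.** From now on $F:\mathcal P\to\mathbb R$ is convex and upper semicontinuous. A *majorant* is a local function $g$ such that $\nu(g)>F(\nu)$ for every $\nu\in\mathcal P$. By compactness $F$ attains a maximum, so every large constant is a majorant.

**LEMMA 1.** *Let $\mu\in\mathcal P$. If $\mu$ is ergodic or $F$ is affine, then $F(\mu)=\inf\{\mu(g):g\text{ is a majorant}\}$.*

**PROOF.** Fix $t>F(\mu)$. It suffices to show that the infimum is at most $t$. Choose $m$ and $\delta>0$ so that $F(\nu)<t$ whenever $|\nu_m-\mu_m|<\delta$, and then $L>0$ so that $t+L\delta>\max F$. Then

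$$
F(\nu)<t+L\,|\nu_m-\mu_m|,\qquad \nu\in\mathcal P. \tag{2}
$$

Suppose that $\mu$ is ergodic, and put

$$
g_n=t+L\sum_{b\in A^m}\bigl|M_nI_b-\mu_m(b)\bigr| .
$$

Since $\nu(M_nI_b)=\nu_m(b)$, the integral $\nu(g_n)$ is at least the right side of (2). So $g_n$ is a majorant, and $\mu(g_n)\to t$ by the ergodic theorem.

Suppose instead that $F$ is affine. The subset

$$
D=\{(\nu_m,s):\nu\in\mathcal P,\ s\le F(\nu)\}
$$

of $\mathbb R^{A^m}\times\mathbb R$ is then convex. It is closed because $\mathcal P$ is compact and $F$ is upper semicontinuous, and by (2) it omits $(\mu_m,t)$. Separating this point from $D$, we get $u:A^m\to\mathbb R$ and $c\in\mathbb R$ with

$$
\nu(u)+cF(\nu)<\mu(u)+ct,\qquad\nu\in\mathcal P .
$$

Taking $\nu=\mu$ shows that $c>0$. Hence $g=t+(\mu(u)-u)/c$ is a majorant, and $\mu(g)=t$. ∎

**LEMMA 2.** *Given majorants $f$ and $g$, there is a majorant $h$ such that $h\le f$ pointwise and $\mu(h)\le\mu(g)$ for all $\mu\in\mathcal P$.*

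**PROOF.** Put $u=f-g$ and

$$
h_n=f-(M_nu)^+ .
$$

Each $h_n$ is local, $h_n\le f$, and $\mu(h_n)\le\mu(f)-\mu(M_nu)=\mu(g)$ for $\mu\in\mathcal P$. It remains to find $n$ for which the set

$$
U_n=\{\mu\in\mathcal P:\mu(h_n)>F(\mu)\}
$$

is all of $\mathcal P$. This set is open, since $F$ is upper semicontinuous. Also $U_n\subset U_{2n}$, because the identity $M_{2n}u=\frac12\bigl(M_nu+(M_nu)\circ T^n\bigr)$ gives $\mu((M_{2n}u)^+)\le\mu((M_nu)^+)$. By compactness, applied to $U_1\subset U_2\subset U_4\subset\cdots$, it is enough to show that each $\mu\in\mathcal P$ lies in $U_n$ for all large $n$.

Let $E=\{\limsup_nM_nu>0\}$, so that $T^{-1}E=E$. By the ergodic theorem,

$$
\mu\bigl((M_nu)^+\bigr)\to\mu(\bar u^+)=\int_E\bar u\,d\mu=\int_E(f-g)\,d\mu .
$$

Let $\alpha=\mu(E)$, and let $\mu',\mu''\in\mathcal P$ be $\mu$ conditioned on $E$ and on its complement. (If $\alpha$ is $0$ or $1$, take $\mu'=\mu''=\mu$.) Then $\mu=\alpha\mu'+(1-\alpha)\mu''$, and convexity gives

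$$
\lim_n\mu(h_n)=\alpha\mu'(g)+(1-\alpha)\mu''(f)>\alpha F(\mu')+(1-\alpha)F(\mu'')\ge F(\mu).\qquad ∎
$$

**PROOF OF THEOREM 2 AND COROLLARY 2.** The majorants with rational values form a countable set, which we list as $g_1,g_2,\dots$. Every majorant is a uniform limit of these, as one sees by rounding its finitely many values upward. Let $f_1$ be a constant majorant, and obtain $f_{k+1}$ by applying Lemma 2 to $f_k$ and $g_k$. The $f_k$ decrease pointwise to an upper semicontinuous function $f:A^\infty\to[-\infty,\infty)$. By monotone convergence,

$$
F(\mu)\le\lim_k\mu(f_k)=\mu(f)\le\inf_k\mu(g_k),\qquad\mu\in\mathcal P .
$$

In particular $f\in L^1(\mu)$. By Lemma 1, $\mu(f)=F(\mu)$ if $\mu$ is ergodic or $F$ is affine. This proves Corollary 2.

Since $f_1$ is constant, we can arrange that $f_k$ depends only on $X^k$ by repeating each term of the sequence finitely many times. This does not change $f$. Define $Y_n$ by (1), that is,

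$$
Y_n(X^n)=\frac1n\sum_{k=1}^nf_k\circ T^{n-k}.
$$

For $\mu\in\mathcal P$, stationarity and the monotonicity of $\mu(f_k)$ give

$$
\int Y_n(X^n)\,d\mu=\frac1n\sum_{k=1}^n\mu(f_k)\ \downarrow\ \mu(f). \tag{3}
$$

This proves (b) and (c).

For (a), let $\mu\in\mathcal P_e$ and fix $m$. We have $f\le f_k\le f_1$ for all $k$, and $f_k\le f_m$ for $k\ge m$. Hence

$$
M_nf\ \le\ Y_n(X^n)\ \le\ M_nf_m+\frac mn\max(f_1-f_m).
$$

By the ergodic theorem, almost surely every limit point of $Y_n(X^n)$ lies between $\mu(f)$ and $\mu(f_m)$. Letting $m\to\infty$ shows that $Y_n(X^n)\to\mu(f)=F(\mu)$ a.s. Finally, $Y_n(X^n)-M_nf$ is nonnegative, and its integral tends to $0$ by (3). Since $M_nf\to F(\mu)$ in $L^1(\mu)$, the same is true of $Y_n(X^n)$. ∎
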